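\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{proposition}{{\bf Proposition}}

\begin{document}

\title{A Short Proof of the $e/2$ Bound on Age of Information in Spatial Random Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Age of Information (AoI) when $N$ saturated nodes reach one base station by slotted random access, with Rayleigh fading, no noise, and capture threshold $1$. The main performance theorem of Jones and Modiano states that, for path loss exponent $2$ and as $N$ goes to infinity, the optimal average and min-max AoI divided by $N$ lie between $1$ and $e/2$ in every topology, and that $e/2$ is tight. We give a short, self-contained proof, which uses one matrix scaling and elementary bounds on the exponential function. It gives the bounds for every finite $N$ and every path loss exponent, shows that nodes on a circle around the base station meet the upper bound up to a factor $1-1/N$, and extends to weighted sum AoI.
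\end{abstract}

\section{Introduction}

Many wireless sensors exist to keep a remote monitor up to date. Their performance is captured by Age of Information (AoI), the age of the newest update that the monitor holds from each source \cite{kaul}. When sensors share a channel by random access, their AoI depends on where they are, because a strong signal can survive a collision that destroys a weak one. It is natural to ask how much freshness can be guaranteed to every node, whatever the topology.

In \cite{kadota}, the authors study AoI under centralized scheduling, and in \cite{yates}, the authors optimize slotted ALOHA for AoI on a collision channel. Work on the capture model has largely concerned throughput. In \cite{baccelli}, transmission probabilities are adapted to node locations under several fairness criteria. In \cite{hsu}, the authors consider equal mean received powers, and show that every achievable throughput vector can be reached with probabilities summing to at most $1+1/\theta$, where $\theta$ is the capture threshold.

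The closest work is \cite{jones}, where Jones and Modiano design location-dependent policies for AoI under capture, two of which are implemented in \cite{wifair}. Their main performance guarantee \cite[Theorem~5]{jones} concerns $\theta=1$ and path loss exponent $\beta=2$. It states that in any topology, as the number of nodes $N$ goes to infinity, the optimal average and min-max AoI divided by $N$ lie between $1$ and $e/2$. It also states that the upper bound is tight when all nodes are equally far from the base station.

The argument given there, which is the only one we know of, searches for the worst topology. It passes to the Lagrangian dual of the min-max problem, applies strong duality and the minimax inequality, and splits the objective into non-convex terms, one for each pair of nodes. It then compares five families of candidate minimizers in the limit of vanishing transmission probabilities.

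In this work, we prove the theorem by exhibiting a good policy for the given topology. The key fact is that when $\theta=1$ and two nodes collide, exactly one of them is received. The total pairwise interference is therefore the same in every topology, and one only has to share it out correctly. A single matrix scaling does this. The proof needs no duality, case analysis, or limit, and uses no result of \cite{jones}. Still with $\theta=1$, it gives the bounds for every $N$ and every $\beta>0$.

The tools are classical. Matrix scaling goes back to Sinkhorn \cite{sinkhorn}. In \cite{marshall}, Marshall and Olkin scale a symmetric matrix to prescribed row sums by solving a minimization problem, and a quadratic form with a logarithmic barrier is used for scaling in \cite{khachiyan}. We include this short argument in full. Describing a policy by Poisson intensities follows the traditional analysis of ALOHA \cite{roberts}. Our contribution is the choice of scaling, and the observation that it bounds the AoI of every node with no error term.

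Section \ref{sec:model} sets up the model. Section \ref{sec:achievability} constructs the policy, and Section \ref{sec:bounds} deduces the theorem. The Appendix, which the main proof does not use, gives short proofs of the convexity and convergence results of \cite{jones}.

\section{System Model}
\label{sec:model}

We use the model of \cite{jones}. There are $N$ nodes, and node $i$ is at distance $r_i \in (0,1]$ from the base station. Its path loss is $\rho_i \triangleq r_i^{\beta}$, where $\beta>0$. A \textit{policy} is a vector $\boldsymbol{p} \in [0,1]^N$, under which node $i$ sends a fresh update in each slot with probability $p_i$.

The power received from node $i$ in a slot is $P_i = V_i K_i^2/\rho_i$, where $V_i \sim Ber(p_i)$ and $K_i^2 \sim Exp(1)$ are all independent, within and across slots. There is no noise, and node $i$ succeeds when $P_i > \theta \sum_{j \neq i} P_j$. We take $\theta=1$ everywhere except in Appendix \ref{app:convex}.

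For all $i$ and $j$, including $i=j$, let
\begin{equation}
    a_{ij} \triangleq \frac{\rho_i}{\rho_i+\rho_j}.
\end{equation}
These coefficients satisfy
\begin{equation}
\label{eq:identities}
    a_{ij}+a_{ji}=1, \qquad \rho_i a_{ji} = \rho_j a_{ij},
\end{equation}
and in particular $a_{ii}=1/2$. Conditioning on the interference as in \cite{baccelli}, node $i$ succeeds in a slot with probability
\begin{equation}
\label{eq:tau}
    \tau_i = p_i \prod_{j \neq i} \mathbb{E}\big[e^{-\rho_i P_j}\big]
    = p_i \prod_{j \neq i} (1-a_{ij}p_j).
\end{equation}

The AoI $A_i(t)$ drops to $1$ after a success and grows by $1$ otherwise, so $\mathbb{E}[A_i(t+1)] = 1+(1-\tau_i)\mathbb{E}[A_i(t)]$. The time average expected AoI is therefore
\begin{equation}
    h_i = 1/\tau_i,
\end{equation}
which is infinite when $\tau_i=0$.

\section{Achievable AoI}
\label{sec:achievability}

We first show that a total throughput of $2/e$ can be divided among the nodes in any proportions, wherever the nodes are.

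\begin{lemma}
\label{lem:policy}
    Let $\theta=1$, and let $q_1,\dots,q_N$ be positive numbers that sum to $1$. For any $\beta>0$ and any position vector $\boldsymbol{r}$, there is a policy with
    \begin{equation}
        h_i \leq \frac{e}{2q_i}, \ \forall \ i.
    \end{equation}
\end{lemma}

\begin{proof}
    For $\boldsymbol{x} \in (0,\infty)^N$, define
    \begin{equation}
        \Psi(\boldsymbol{x}) \triangleq \frac{1}{2}\sum_{i,j} \rho_i a_{ji} x_i x_j - 2\sum_i \rho_i q_i \log x_i .
    \end{equation}
    Dropping the terms with $i \neq j$ gives $\Psi(\boldsymbol{x}) \geq \sum_i \rho_i (x_i^2/4 - 2q_i\log x_i)$. Each summand is bounded below and goes to infinity as $x_i \to 0$ or $x_i \to \infty$, so $\Psi$ has a minimizer $\boldsymbol{x}$. The matrix $(\rho_i a_{ji})$ is symmetric by \eqref{eq:identities}, so the condition $\partial \Psi/\partial x_i = 0$ reads
    \begin{equation}
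    \label{eq:scaling}
        x_i z_i = 2q_i, \quad \text{where } z_i \triangleq \sum_{j=1}^N a_{ji} x_j .
    \end{equation}
    Summing over $i$ and using $a_{ij}+a_{ji}=1$,
    \begin{equation}
        2 = \sum_{i,j} a_{ji} x_i x_j = \frac{1}{2}\Big(\sum_j x_j\Big)^2 .
    \end{equation}
    Hence $\sum_j x_j = 2$, and so $\sum_j a_{ij}x_j = 2-z_i$.

    Now choose the policy $p_i = 1-e^{-x_i}$. By convexity of the exponential,
    \begin{align}
        1-a_{ij}p_j &= (1-a_{ij}) + a_{ij}e^{-x_j} \geq e^{-a_{ij}x_j}, \\
        p_i &= \int_0^{x_i} e^{-u}\,du \geq x_i e^{-x_i/2} = x_i e^{-a_{ii}x_i}.
    \end{align}
    Substituting these into \eqref{eq:tau}, and then using $e^{z-1} \geq z$ and \eqref{eq:scaling},
    \begin{equation*}
        \tau_i \geq x_i e^{-\sum_j a_{ij}x_j} = x_i e^{z_i-2} \geq \frac{x_i z_i}{e} = \frac{2q_i}{e}. \qedhere
    \end{equation*}
\end{proof}

\section{Performance Bounds}
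\label{sec:bounds}

The previous section supplies a policy against which the optimal ones can be compared. We now make this comparison and prove the accompanying lower bounds.

\subsection{Sum and Min-Max AoI}

Let $\boldsymbol{h}^S(\boldsymbol{r})$ be the AoI vector of a policy minimizing $\sum_i h_i$, and let $h^{MM}(\boldsymbol{r}) \triangleq \min_{\boldsymbol{p}} \max_i h_i$. Both minima are attained, because each $h_i$ is a continuous map from $[0,1]^N$ to $[1,\infty]$.

\begin{theorem}
\label{th:main}
    Let $\theta=1$. For any $N \geq 1$, any $\beta>0$, and any position vector $\boldsymbol{r} \in (0,1]^N$,
    \begin{equation}
    \label{eq:main}
        1 \leq \frac{1}{N^2}\sum_{i=1}^N h_i^S(\boldsymbol{r}) \leq \frac{1}{N} h^{MM}(\boldsymbol{r}) \leq \frac{e}{2}.
    \end{equation}
    If all $r_i$ are equal, both middle terms are at least $\frac{e}{2}\big(1-\frac{1}{N}\big)$, so they converge to $e/2$ as $N$ goes to infinity.
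\end{theorem}

Taking $\beta=2$ and letting $N$ go to infinity gives \cite[Theorem~5]{jones}, including its tightness statement.

\begin{proof}
    The last inequality in \eqref{eq:main} is Lemma \ref{lem:policy} with $q_i=1/N$. The middle one holds because the min-max policy has sum AoI at most $N h^{MM}(\boldsymbol{r})$. For the first, a successful node supplies more than half of the received power, so at most one node succeeds in a slot. Thus $\sum_i \tau_i \leq 1$ under every policy, and by Cauchy--Schwarz,
    \begin{equation}
        N^2 \leq \Big(\sum_i \tau_i\Big)\Big(\sum_i h_i\Big) \leq \sum_i h_i
    \end{equation}
    whenever all $h_i$ are finite.

    Finally, let all $r_i$ be equal, so that every $a_{ij}=1/2$. The claim is trivial for $N=1$. For $N \geq 2$ and any policy, \eqref{eq:tau} and the bound $ue^{-u} \leq 1/e$ give
    \begin{align}
    \begin{aligned}
        \prod_i \tau_i &= \prod_i p_i (1-p_i/2)^{N-1} \\
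        &\leq \prod_i p_i e^{-(N-1)p_i/2} \leq \bigg(\frac{2}{e(N-1)}\bigg)^N .
    \end{aligned}
    \end{align}
    By the AM--GM inequality, $\frac{1}{N}\sum_i h_i \geq e(N-1)/2$, and dividing by $N$ gives the claim.
\end{proof}

\subsection{Weighted Sum AoI}

Unequal shares in Lemma \ref{lem:policy} extend the bounds to arbitrary weights. We use the square root allocation familiar from randomized scheduling \cite{kadota}.

\begin{corollary}
    Under the assumptions of Theorem \ref{th:main}, for any positive weights $\alpha_i$ and with $W \triangleq \sum_i \sqrt{\alpha_i}$,
    \begin{equation}
        W^2 \leq \min_{\boldsymbol{p}} \sum_{i=1}^N \alpha_i h_i \leq \frac{e}{2}\, W^2 .
    \end{equation}
\end{corollary}

\begin{proof}
    For the upper bound, take $q_i=\sqrt{\alpha_i}/W$ in Lemma \ref{lem:policy}. For the lower bound, Cauchy--Schwarz gives $W^2 \leq (\sum_i \tau_i)(\sum_i \alpha_i h_i)$ under the optimal policy, and $\sum_i \tau_i \leq 1$.
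\end{proof}

\section{Conclusion}

We showed that under noiseless Rayleigh capture with threshold $1$, one matrix scaling yields a policy giving every node an AoI of at most $eN/2$. This proves the bound of Jones and Modiano for every network size and path loss exponent, without locating a worst topology. By Theorem \ref{th:main}, the min-max AoI on a circle is within $e/2$ slots of the worst case. Two questions not settled here are whether the circle is exactly the worst case for each finite $N$, and what the sharp constants are for other thresholds.

\appendix

\subsection{Convexity of the Achievable Region}
\label{app:convex}

For general $\theta>0$, the calculation in \eqref{eq:tau} holds with $a_{ij}=\theta\rho_i/(\theta\rho_i+\rho_j) \in (0,1)$. Let $H(\boldsymbol{r})$ be the set of finite AoI vectors, namely those of the policies in $(0,1]^N$. The next result is \cite[Theorem~1]{jones}. As in that paper, we start from the convexity of each $h_i$. In place of the Pareto boundary we use the smallest probabilities that meet given demands, an idea from random access games (see \cite{hsu}).

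\begin{proposition}
    For any $N$, any $\beta,\theta>0$, and any position vector $\boldsymbol{r}$, the set $H(\boldsymbol{r})$ is convex.
\end{proposition}

\begin{proof}
    By \eqref{eq:tau}, $\log h_i$ is convex in $\boldsymbol{p}$, and hence so is $h_i$. Let $\boldsymbol{g}$ be a convex combination of two points of $H(\boldsymbol{r})$. The same combination of their policies then belongs to the compact set
    \begin{equation}
        \{\boldsymbol{p} \in [0,1]^N \mid \tau_i \geq 1/g_i, \ \forall \ i\}.
    \end{equation}
    Choose a point of this set minimizing $\sum_i p_i$. If $\tau_i > 1/g_i$ for some $i$, then $p_i>0$, and a small decrease in $p_i$ preserves this inequality without lowering any other $\tau_j$. This contradicts minimality, so the chosen policy has $\boldsymbol{h}=\boldsymbol{g}$.
\end{proof}

\subsection{Convergence of the Topology Agnostic Policy}

Let $\boldsymbol{p}^{PF}$ be the proportionally fair policy, which minimizes $\sum_i \log h_i$. Write $n=N-1$. The topology agnostic rule of \cite{jones} is
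\begin{equation}
    p_i^{TA} = \frac{1}{n\mu_i}, \quad \mu_i \triangleq 1-r_i^2\log(1+r_i^{-2}).
\end{equation}
The next result is \cite[Theorem~7]{jones} with an explicit constant. We keep the concentration idea of that proof, but replace its approximations by an exact bound and Chebyshev's inequality.

\begin{proposition}
    Let $\beta=2$ and $\theta=1$. Fix $r_i \in (0,1]$ and $\epsilon \in (0,1)$, and place the other $n$ nodes independently and uniformly in the unit disk. For all sufficiently large $n$, with probability at least $1-\epsilon$,
    \begin{equation}
        |p_i^{PF}-p_i^{TA}| \leq \frac{4}{\mu_i^2\sqrt{\epsilon}\; n^{3/2}} .
    \end{equation}
\end{proposition}

\begin{proof}
    By \eqref{eq:tau}, $p=p_i^{PF}$ maximizes $\log p+\sum_{j \neq i}\log(1-a_{ji}p)$ on $(0,1]$. Let $S=\sum_{j \neq i} a_{ji}$. If $S>1$, the derivative at $1$ is negative, so the maximizer is interior and
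    \begin{equation}
        S \leq \frac{1}{p} = \sum_{j \neq i}\frac{a_{ji}}{1-a_{ji}p} \leq \frac{S}{1-p}.
    \end{equation}
    Rearranging, $S \leq 1/p \leq S+1$.

    For $j \neq i$, $r_j^2$ is uniform on $[0,1]$, so the $a_{ji}$ are iid in $[0,1]$ with mean $\int_0^1 u/(u+r_i^2)\,du=\mu_i>0$. By Chebyshev's inequality, $|S-n\mu_i| \leq \sqrt{n/\epsilon}$ with probability at least $1-\epsilon$. For large $n$, this event implies $S \geq n\mu_i/2>1$, and then
    \begin{equation}
        \bigg|p-\frac{1}{n\mu_i}\bigg| = \frac{p}{n\mu_i}\bigg|n\mu_i-\frac{1}{p}\bigg| \leq \frac{2\big(1+\sqrt{n/\epsilon}\big)}{n^2\mu_i^2}.
    \end{equation}
    The result follows because $1 \leq \sqrt{n/\epsilon}$.
\end{proof}

\begin{thebibliography}{11}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

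\bibitem{kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~26, no.~6, pp. 2637--2650, 2018.

\bibitem{yates}
R.~D. Yates and S.~K. Kaul, ``Status updates over unreliable multiaccess channels,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 331--335.

\bibitem{baccelli}
F.~Baccelli and C.~Singh, ``Adaptive spatial Aloha, fairness and stochastic geometry,'' in \emph{Proc. WiOpt}, 2013, pp. 7--14.

\bibitem{hsu}
F.-T. Hsu and H.-J. Su, ``Random access game in fading channels with capture: Equilibria and Braess-like paradoxes,'' arXiv:1003.0090, 2010.

\bibitem{jones}
N.~Jones and E.~Modiano, ``Minimizing age of information in spatially distributed random access wireless networks,'' arXiv:2212.03998, 2022.

\bibitem{wifair}
N.~Jones, J.~Wornell, C.~Li, and E.~Modiano, ``Achieving AoI fairness in spatially distributed wireless networks: From theory to implementation,'' arXiv:2408.16120, 2024.

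\bibitem{sinkhorn}
R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Annals of Mathematical Statistics}, vol.~35, no.~2, pp. 876--879, 1964.

\bibitem{marshall}
A.~W. Marshall and I.~Olkin, ``Scaling of matrices to achieve specified row and column sums,'' \emph{Numerische Mathematik}, vol.~12, pp. 83--90, 1968.

\bibitem{khachiyan}
L.~Khachiyan and B.~Kalantari, ``Diagonal matrix scaling and linear programming,'' \emph{SIAM Journal on Optimization}, vol.~2, no.~4, pp. 668--672, 1992.

\bibitem{roberts}
L.~G. Roberts, ``ALOHA packet system with and without slots and capture,'' \emph{ACM SIGCOMM Computer Communication Review}, vol.~5, no.~2, pp. 28--42, 1975.

\end{thebibliography}

\end{document}
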